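# Split Predictors and the Cost of Forecasting Ahead on Sequences with Apparent Markov Structure

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An arbitrary binary sequence is to be predicted $d$ steps ahead, a known number $n$ of times, in competition with the best rule based on the last $k$ symbols seen. For all $k,d,n\ge1$ the minimax regret is shown to be of order $\min\{n,\sqrt{2^k\mu n}\}$, where $\mu=\max\{1,d/k\}$. Thus the device of Cover and Shenhar, which splits the problem into $2^k$ subsequences, tolerates a lead of order $k$ with no loss of rate, and no predictor tolerates more. If $d$ is large and at most $k$, or if $k$ and $d/k$ are both large, the constant is also found: as $n\to\infty$ it is arbitrarily close to $1/2$, and it is attained by splitting. The lower bound, which is beyond the reach of coin tossing, comes from sequences that steer themselves toward chosen states while remaining unpredictable $d$ steps ahead.**

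## I. Introduction

THIS PAPER concerns a statistician who must commit to each guess about a binary sequence several steps before the symbol appears. Nature may choose the sequence with full knowledge of the rule in use. The statistician is compared with the best table, chosen in hindsight, that turns the last $k$ symbols seen into a guess. The expected number of correct guesses by which he falls short is his regret.

Suppose first that each guess concerns the very next symbol. Cover and Shenhar [1] sorted the plays according to their state, that is, the last $k$ symbols, and ran a zeroth-order predictor on each of the $2^k$ subsequences. Over $n$ plays this costs a regret of order $\sqrt{2^kn}$.

Suppose next that each guess concerns the symbol $d$ steps ahead, but that $k=0$. Nature can now repeat each toss of a coin $d$ times, so that $d$ guesses are settled at once. The regret is multiplied by $\sqrt d$.

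When memory and lead are both present, one expects $\sqrt{d\,2^kn}$, and this is what the general reductions for delayed prediction give. But most states cannot recur quickly. For example, with $k=3$ the state 001 needs three steps to return. A guess made in that state with lead $d\le3$ has therefore been settled before the next one is required. For a longer lead, nature can repeat 001 for $d$ steps and then toss a coin to choose between the same block and its complement. The toss settles only about $d/3$ guesses in each state.

We shall show that this example is typical. The effective lead is
$$\mu=\max\{1,d/k\},$$
and the minimax regret is of order $\min\{n,\sqrt{2^k\mu n}\}$ for all $k,d,n\ge 1$.

A finer question is whether anything is lost by treating the subsequences separately. They are tied together, since the symbols being guessed also determine which states occur. When $d$ is well below $k$, splitting guarantees about $\frac12\sqrt{2^kn}$, while coin tossing forces only $(2\pi)^{-1/2}\sqrt{2^kn}$. Our main result is that the constant $1/2$ cannot be improved once the lead is large. For known and sufficiently large $n$, the minimax regret is within a factor arbitrarily close to 1 of $\frac12\sqrt{2^k\mu n}$, provided that $d$ is large and $d\le k$, or that $k$ and $d/k$ are both large. For the remaining leads, including $d=1$, we obtain the order but not the constant.

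## II. Preliminaries

It will be convenient to write the symbols as $\pm1$. Let $z_t=(x_{t-k+1},\dots,x_t)$ be the state at time $t$. The plays take place at $t=k,\dots,k+n-1$. At play $t$ the statistician has seen $x_1,\dots,x_t$ and makes a random guess of $x_{t+d}$, with mean $g_t=g_t(x_1,\dots,x_t)\in[-1,1]$. The expected number of correct guesses is
$$\frac n2+\frac12\sum_t g_tx_{t+d}.\tag{1}$$

For $k=0$ and $d=1$, Hannan [2] obtained regret of order $\sqrt n$, and Cover [3] found the minimax value, asymptotically $\sqrt{n/2\pi}$. The bound in [1] for general $k$ is $3\cdot2^k\sqrt n+k$. Feder, Merhav, and Gutman [4] obtained the order $\sqrt{2^kn}$, and Cesa-Bianchi and Lugosi [5] showed that it is best possible.

Weinberger and Ordentlich [6] studied delayed prediction and proved that for $k=0$ it is minimax to divide the plays into $d$ interleaved subsequences. This reduction, extended by Joulani, György, and Szepesvári [7], gives the order $\sqrt{d\,2^kn}$ here. For large $n$ that is too large by a factor $\sqrt{\min\{d,k\}}$. The principle that rarely updated coordinates feel less delay appears in the work of McMahan and Streeter [8]. Our upper bounds are elementary applications of these ideas, and the main contribution is in the lower bounds.

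Three ideas in the lower bounds have precedents. Harvey, Liaw, Perkins, and Randhawa [9] stop a random walk at a boundary to strengthen a coin-tossing bound for an unknown horizon. Drenska and Calder [10], following Drenska and Kohn, study nature's control over the state in one-step prediction with history-dependent experts. Finally, we cut the state space into layers by a form of Rokhlin's lemma; related decompositions of the de Bruijn graph are given in [11].

Section III states the goal, and Section IV gives the predictor. Section V determines the order of the regret. Section VI reduces the sharp lower bound to a steering property, which is established in Section VII.

## III. The Goal for a Forecast Made $d$ Steps Ahead

For each state $z$ let
$$D_z=\sum_{t:\,z_t=z}x_{t+d},$$
the sum being over plays. The best table in hindsight makes $n/2+\frac12\sum_z|D_z|$ correct guesses. This is the $k$th-order Bayes envelope for lead $d$. By (1), the regret and its minimax value are
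$$R_n=\frac12\Big(\sum_z|D_z|-\sum_tg_tx_{t+d}\Big),\qquad V_n(k,d)=\min_g\max_xR_n .$$

Call a random sequence *fair* if $E[x_r\mid x_1,\dots,x_{r-d}]=0$ for every $r$. On a fair sequence $Eg_tx_{t+d}=0$ for every predictor, so
$$V_n(k,d)\ge\frac12E\sum_z|D_z|.\tag{2}$$
A concatenation of segments of fixed lengths is fair if each segment is fair conditionally on everything before it.

In a fair sequence, terms of $D_z$ that are at least $d$ steps apart are uncorrelated. Hence, if $D_z^I$ is the part of $D_z$ due to a fixed set $I$ of plays, then $\sum_zE(D_z^I)^2\le2d|I|$. The Cauchy–Schwarz inequality gives
$$E\sum_z|D_z^I|\le\sqrt{2^{k+1}d|I|}.\tag{3}$$

## IV. A Split Predictor

We use Hannan's zeroth-order rule with a uniform perturbation of fixed width. If the past outcomes sum to $S$, the mean guess $g$ is $\eta S$ clipped to $[-1,1]$. This is the derivative of
$$\Phi(S)=\max_{|g|\le1}\Big(gS-\frac{g^2}{2\eta}\Big).$$
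We have $\Phi(0)=0$, $\Phi(S)\ge|S|-1/2\eta$, and $\Phi(S+y)\le\Phi(S)+\Phi'(S)y+\eta/2$ for $y=\pm1$. Over $m$ outcomes $y_i$, therefore,
$$\Big|\sum y_i\Big|-\sum g_iy_i\le\frac1{2\eta}+\frac{\eta m}2.\tag{4}$$

Let $p(z)\le k$ be the least period of the word $z$. Two visits to $z$ are at least $p(z)$ steps apart. Deal the visits to $z$ in rotation into $\lceil d/p(z)\rceil$ piles, and run the rule on each pile. Plays in one pile are at least $d$ apart, so each outcome is known when it is needed. If there are $M$ piles in all, summing (4) with $\eta=\sqrt{M/n}$ gives
$$R_n\le\tfrac12\sqrt{Mn}.\tag{5}$$

At most $2^p$ states have period $p$. Thus
$$\sum_z\frac1{p(z)}\le\frac{2^k}k\Big(1+\sum_{j=1}^{k-1}\frac{j\,2^{-j}}{k-j}\Big).$$
Since $j/(k-j)\le\min\{j,\ j(j+1)/k\}$, the last sum is at most $\min\{2,8/k\}$. Consequently
$$M\le2^k\Big(1+\frac dk\big(1+\min\{2,8/k\}\big)\Big)\le4\cdot2^k\mu.\tag{6}$$
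For $d\le k$ we also have
$$M\le2^k+\sum_{p<d}2^p(d-p)\le2^k+2^{d+1}.$$
When $k-d$ is large, then, almost every state has a single pile, just as in [1].

A small change covers all $d\le k$. Let $k$ be large and $h=\lceil\sqrt k\,\rceil$. Call $z$ *exceptional* if $p(z)\le k-h$, or if its last $\lceil k/2\rceil$ symbols have a period less than $h$. There are at most $2^{k-h+1}+2^{k/2+h}$ such states. Give each of them $d$ piles and every other state one, so that $M=(1+o(1))2^k$ as $k\to\infty$.

At a play $t$ in an ordinary state, at most one earlier outcome is still unknown. It comes from a visit at time $t-p$ with $k-h<p<d$, and it equals $x_{t+d-p}$. Until it is seen, use $x_{t+d-2p}$ in its place. A wrong substitution changes $g_t$ by at most $2\eta$.

Suppose that substitutions are wrong at $t$ and $t'$, with lags $p$ and $p'$, and that $h\le t'-t\le k/2$. The time $r=t+d-p$ lies in $(t'-k,t']$, so $x_r=x_{r-p'}$, whereas $x_r\ne x_{r-p}$. Hence $p\ne p'$. The last $\lceil k/2\rceil$ symbols of $z_t$ also lie in $z_{t'}$, so they occurred both $p$ and $p'$ steps earlier. They therefore have period $|p-p'|<h$, a contradiction.

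There are thus at most $h(2n/k+1)$ wrong substitutions. Adding their cost to the sum of the bounds (4) and optimizing $\eta$, we obtain, uniformly in $d\le k$,
$$\limsup_{n\to\infty}\frac{V_n(k,d)}{\sqrt{2^kn}}\le\frac12\sqrt{\frac M{2^k}\Big(1+\frac{8h}k\Big)}=\frac12+o(1)\qquad(k\to\infty).\tag{7}$$

## V. The Order of the Regret

The two kinds of sequence mentioned in the Introduction, coin tosses and periodic blocks, already show that (5) has the right order.

*Theorem 1:* There is an absolute constant $c>0$ such that, for all $k,d,n\ge1$,
$$c\min\{n,\sqrt{2^k\mu n}\}\le V_n(k,d)\le\min\{n/2,\sqrt{2^k\mu n}\}.$$

*Proof:* The upper bound follows from (5), (6), and the predictor $g_t=0$. For the lower bound we use (2).

Suppose first that $d<4k$, and let the symbols be independent fair tosses. Let $n_z$ be the number of visits to $z$, and put $\lambda=n2^{-k}$. Then $En_z=\lambda$ and
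$$En_z^2\le\lambda+2\lambda\sum_{p\ge1}2^{-p}+\lambda^2=3\lambda+\lambda^2.$$
Now $D_z$ is a martingale whose squared increments sum to $n_z$. So $ED_z^2=\lambda$, and Burkholder's inequality [12] gives $ED_z^4\le C\,En_z^2$ with $C$ absolute. By Hölder's inequality, $E|D_z|\ge(ED_z^2)^{3/2}/(ED_z^4)^{1/2}$, which is at least a constant times $\min\{\lambda,\sqrt\lambda\}$. Summing over $z$ settles this case.

Now let $d\ge4k$. If $n<2d$, make the first $\min\{n,d\}$ outcomes equal to a single fair sign, and toss all other symbols independently. This gives $V_n\ge n/4$. We may therefore assume that $J=\lfloor n/d\rfloor\ge2$.

Group the words of length $k$ into classes under rotation and negation. At most $2k\,2^{k/2}$ words lie in classes with fewer than $2k$ members. For $k\ge12$ there are consequently $N\ge2^k/4k$ classes of full size. For $k<12$ use only the class of constant words and put $N=1$. Let
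$$N'=\min\{N,\lfloor J/2\rfloor\},\qquad m=\lfloor J/N'\rfloor-1\ge J/3N'.$$

For each of $N'$ classes in turn, choose a member $y$ and write $m+1$ blocks of length $d$. Each block is the periodic continuation of $y$ multiplied by an independent fair sign. Complete the sequence with fair tosses. The result is fair.

Let $S_y$ be the sum of the last $m$ signs used with $y$. If $z$ or $-z$ is the rotation of $y$ that ends at coordinate $i$, put $f(z)=y_i\operatorname{sgn}S_y$. Put $f=0$ elsewhere. Then
$$\sum_z|D_z|\ge\sum_tf(z_t)x_{t+d}.$$

Consider one of the first $m$ blocks for $y$, and let $\epsilon$ be the sign of the next block. Each of its last $d-k+1$ plays contributes $E[\epsilon\operatorname{sgn}S_y]=E|S_y|/m$ in expectation. Each of its other plays contributes at least $-E|S_y|/m$. Indeed, given the earlier signs, the contribution has mean zero unless the state is in the class of $y$. In that case it is $\pm\epsilon\operatorname{sgn}S_y$, and $\epsilon\operatorname{sgn}S_y$ has nonnegative conditional mean.

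All remaining plays contribute zero, because their outcomes carry signs independent of $f$ and of the state. Since $E|S_y|\ge\sqrt{m/3}$,
$$E\sum_z|D_z|\ge N'(d-2k)\sqrt{m/3}\ge\frac d6\sqrt{N'J}.$$
This is at least a constant times $\min\{n,\sqrt{2^kdn/k}\}$. ∎

## VI. Steering a Fair Sequence

Coin tossing wastes plays. It makes $D_z$ nearly Gaussian, and the mean absolute value of a Gaussian variable is only $\sqrt{2/\pi}$ times its standard deviation. Nature would prefer to stop visiting each state when $|D_z|$ reaches a fixed level. The obstacle is that steering toward the unfinished states tends to make the sequence predictable. We shall steer with weights that leave every symbol unbiased.

Let $q=2^s$. Call a $q\times q$ matrix $W$, with columns indexed by $b\in\{\pm1\}^s$, *balanced* if its entries are positive, every row and every column has mean 1, and
$$\sum_bW(a,b)\,b=0\quad\text{for every row }a.$$

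*Lemma 1:* Given $\delta,\theta_0>0$, there is an $s$ with the following property. For each $\theta\in[\theta_0,1]$ one can assign a balanced $W$ to every $q\times q$ zero–one matrix $A$ so that, when the entries of $A$ are independent with mean $\theta$,
$$E\,|W(a,b)-A(a,b)/\theta|\le\delta\quad\text{for all }a,b.$$

*Proof:* Put $\gamma=\delta/6$ and $F=A/\theta-1$. Let $\Pi$ be the orthogonal projection onto the matrices whose columns sum to zero and whose rows are orthogonal to the functions $1,b_1,\dots,b_s$. It is the tensor product of two projections, with constant diagonals $1-1/q$ and $1-(s+1)/q$. Each entry of $F-\Pi F$ is therefore a linear combination of entries of $F$ whose squared coefficients sum to at most $(s+2)/q$.

By Hoeffding's inequality, all entries of $F-\Pi F$ lie in $[-\gamma,\gamma]$ except with probability at most
$$2q^2\exp\big(-2\gamma^2\theta_0^2\,q/(s+2)\big).$$
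For large $s$ this is at most $\gamma\theta_0$. In the exceptional case take $W\equiv1$, so that $|W-A/\theta|\le1/\theta_0$.

Otherwise take $W=1+\Pi F/(1+2\gamma)$. The entries of $(1+2\gamma)W-A/\theta$ then lie in $[\gamma,3\gamma]$. Thus $W$ is balanced and $|W-A/\theta|\le3\gamma+2\gamma A/\theta$. Taking expectations proves the lemma. ∎

We next describe the control that nature needs. Suppose that at least $(1-\delta)2^k$ of the states are divided into disjoint sets, called *lanes*. Suppose also that the lanes are arranged as the entries of $q\times q$ arrays, and that each state in a lane has a sign $\chi(z)$. Choosing a balanced matrix for each array gives each lane $e$ a weight $W(e)$. For a finite segment, let $D'_z$ count only those plays whose state and outcome both lie in the segment.

We call $(k,d)$ *$(s,\delta)$-steerable* if the lanes and signs can be chosen as follows. For every sufficiently large multiple $T$ of $d$, and every choice of balanced matrices, there are a fair segment of length $T$ and accompanying random variables $Z_e$ such that

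i) $EZ_e=0$, $EZ_e^2=W(e)$, and the $Z_e$ of any one array are uncorrelated;

ii) $\displaystyle\sum_e\sum_{z\in e}E\Big(\chi(z)D'_z-\sqrt{\mu T/2^k}\,Z_e\Big)^2\le\delta\mu T.$

In words, the counts in a lane move together, at a speed that nature chooses.

*Lemma 2:* For every $\varepsilon\in(0,1)$ there is an $s$ such that, if $(k,d)$ is $(s,\varepsilon^2)$-steerable, then
$$\liminf_{n\to\infty}\frac{V_n(k,d)}{\sqrt{2^k\mu n}}\ge\frac12-3\varepsilon.$$

*Proof:* Let $G_j$ be a random walk with standard normal steps, stopped on leaving $(-\beta,\beta)$. The overshoot is stochastically at most the absolute value of a normal step. By Wald's identity the mean stopping time is at most $(\beta+1)^2$. We can therefore choose $\beta$, and then an integer $P$, so that the stopping time $\tau$ truncated at $P$ satisfies
$$E|G_\tau|\ge(1-\varepsilon)\sqrt{E\tau}.\tag{8}$$
Put $\theta_j=\Pr(\tau\ge j)$ for $1\le j\le P$. Take $s$ from Lemma 1 with $\delta=\varepsilon^2$ and $\theta_0=\theta_P$. Fix an admissible $T\ge2d(k+d)/\varepsilon^2$.

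Nature plays $P$ phases. At the start of phase $j$ each lane has an indicator $A_j(e)$, with $A_1\equiv1$. Lemma 1, applied to each array with $\theta=\theta_j$, supplies weights $W_j(e)$. Nature writes
$$N_j=\Big\lfloor\frac{n\theta_j}{T\,E\tau}\Big\rfloor$$
independent segments with these weights. Let $\xi_j(e)$ be the sum of their variables $Z_e$, divided by $\sqrt{N_jW_j(e)}$. Set $A_{j+1}(e)=1$ if all the partial sums $\xi_1(e)+\dots+\xi_i(e)$, $i\le j$, lie in $(-\beta,\beta)$, and $A_{j+1}(e)=0$ otherwise. Since $\sum\theta_j=E\tau$, the phases use at most $n$ symbols. Fair tosses complete the sequence, which is fair.

Only finitely many choices of weights can occur. By i) and the central limit theorem, the conditional law of the $\xi_j(e)$ in one array, given the earlier phases, tends to that of independent standard normal variables as $n\to\infty$. The convergence is uniform over these choices. Hence all the $\xi_j(e)$ of one array, for $j\le P$, are in the limit independent and standard normal.

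This has two consequences. First, the $A_j(e)$ of an array are in the limit independent with mean $\theta_j$. Using $(\sqrt u-\sqrt v)^2\le|u-v|$, we get
$$E\Big(\sqrt{W_j(e)}-\sqrt{A_j(e)/\theta_j}\Big)^2\le\varepsilon^2+o(1).\tag{9}$$
Second, $S_e=\sum_jA_j(e)\xi_j(e)$ tends in law to $G_\tau$, so $\liminf E|S_e|\ge E|G_\tau|$.

We now make three replacements in $\chi(z)D_z$, for the states $z$ in lanes.

1. Drop the plays that are not counted in any segment. There are at most $n(k+d)/T+PT$ of them, and (3) applies.
2. Replace each $\chi(z)D'_z$ by $\sqrt{\mu T/2^k}\,Z_e$. Errors from different segments are orthogonal, so by ii) their total mean square is at most $\varepsilon^2\mu n$. What remains is $\sqrt{\mu T/2^k}\sum_j\sqrt{N_jW_j(e)}\,\xi_j(e)$.
3. Replace $W_j(e)$ by $A_j(e)/\theta_j$. Each $\xi_j(e)$ has conditional mean 0 and variance 1, so by (9) the total mean square error is at most $(\varepsilon^2+o(1))\mu n$.

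Each replacement changes the expected sum of absolute values by at most $(\varepsilon+o(1))\sqrt{2^k\mu n}$. The final expression is $\sqrt{\mu n/(2^kE\tau)}\,(S_e+o(1))$, where the last term tends to zero in mean square. By (8),
$$E\sum_z|D_z|\ge\big((1-\varepsilon^2)(1-\varepsilon)-3\varepsilon-o(1)\big)\sqrt{2^k\mu n},$$
and (2) completes the proof. ∎

## VII. The Sharp Constant

It remains to construct the lanes. For a long lead they are cycles of the state graph. For a short lead nature must introduce fresh randomness before a typical cycle can close, and the lanes are short paths.

*Lemma 3:* Given $s$ and $\delta>0$, the pair $(k,d)$ is $(s,\delta)$-steerable whenever $k$ and $d/k$ are sufficiently large.

*Proof:* Here $o(1)$ refers to large $k$, $d/k$, and $J=T/d$, with $s$ fixed.

*The lanes.* Write a word of length $k$ as $wv$, where $v$ has length $s-1$. Consider its $k$ cyclic windows of length $h=\lceil\sqrt k\,\rceil$, each multiplied by its own first symbol. Call $w$ *good* if, for every $v$, these windows are distinct and the lexicographically least one lies inside $w$.

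In a uniformly random word, two given windows coincide with probability $2^{1-h}$. When all are distinct, the least one has a uniform position. The fraction of $w$ that are not good is thus at most
$$2^s\big(k^22^{-h}+(h+s)/k\big)=o(1).$$

For good $w$ the position of the least window does not depend on $v$. Keep only the good $w$ having the most common position. This set is closed under negation. All rotations of the corresponding words $wv$ are distinct, and they number $(1-o(1))2^k$.

Choose one $w$ from each pair $\pm w$ to label a row. Group the rows into arrays, discarding fewer than $q$ rows, and let $N$ be the number retained. To row $w$ and column $b$ attach the word
$$y(w,b)=(b_1w,\,b_2,\dots,b_s).$$
Its lane consists of the rotations $z$ that end at a coordinate $i\le k-s+1$, and $\chi(z)=w_i$. We have $Nqk=(1-o(1))2^k$, and the lanes cover $(1-o(1))2^k$ states.

*The segment.* Choose a row $w$ uniformly, and then write $J$ conditionally independent blocks of length $d$. Each is the periodic continuation of $y(w,b)$, where $b$ has probability $W(w,b)/q$. By balance, every symbol has mean zero given $w$ and the earlier blocks. The segment is therefore fair.

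*The counts.* Let $Y_e$ be the sum, over those blocks $j<J$ that belong to lane $e$, of the sign $b_1$ of block $j+1$. These sums have mean zero and are uncorrelated, with $EY_e^2=(J-1)W(e)/Nq$. So $Z_e=Y_e\sqrt{Nq/(J-1)}$ satisfies i).

For $z\in e$, the plays whose states lie within one block contribute $m_zY_e$ to $\chi(z)D'_z$, where $|m_z-d/k|\le2$. This equals $(1+o(1))\sqrt{\mu T/2^k}\,Z_e$. As the weights average 1, the total mean square error is $o(\mu T)$.

Each block has fewer than $k$ other plays. A state in a lane has least period greater than $k-h$, because its windows are distinct, and so it occurs at most twice among them. Contributions from different blocks are orthogonal. These plays therefore have total mean square at most $2kJ=o(\mu T)$, which proves ii). ∎

*Lemma 4:* Given $s$ and $\delta>0$, there is a $d_0$ such that $(k,d)$ is $(s,\delta)$-steerable whenever $d_0\le d\le k$.

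*Proof:* Let $L$ be large compared with $s/\delta$.

*Layers.* In a sequence of fair tosses, let $\rho$ be the first position at which $L$ consecutive plus signs begin. The probability $\Pr(\rho=j)$ is nonincreasing in $j$. Hence
$$\Pr(L\text{ divides }\rho)\ge\Pr(\rho\ge L)/L\ge(1-L2^{-L})/L.$$
Let $B$ be the set of words of length $H$ that contain such a run, the first one beginning at a multiple of $L$. Fix $H$ so large that $B$ has density at least $(1-1/L)/L$. In any sequence, occurrences of words of $B$ are at least $L$ apart. Indeed, two closer occurrences would have the same first run, at relative positions that differ modulo $L$.

Put $\Delta=L^2+2L$ and require $d_0>\Delta+2L+H$. Let $w$ be a word of length $k-L$ that begins with a word of $B$. For $0\le i<L$, *layer $i$* of $w$ is the set of all states
$$(u_{i+1},\dots,u_L,\;w,\;v_1,\dots,v_i).$$
By the spacing property all these layers are disjoint. States in layer 0 are *entrances*, and states in the other layers are *interior*. From an entrance $uw$, any continuation $v$ of length $L$ runs through the layers of $w$ and ends at the *exit* $wv$, which is not interior. We call this a *passage*.

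*The segment.* Put $\sigma_t=x_tx_{t-k+1}$, the product of the end symbols of $z_t$. Choosing $x_t$ is the same as choosing $\sigma_t$. Call the multiples of $L^2$ *ticks*. Toss the first $k$ symbols fairly, and if $z_k$ is interior, continue tossing until the exit. Thereafter proceed as follows, and keep the first $T$ symbols.

a) If $z_t$ is in no layer, put $\sigma_{t+1}=\sigma_t$, unless $t+1$ is a tick. At a tick, toss fairly.

b) If $z_t$ is an entrance and $(t,t+L]$ contains a tick, toss the next $L$ symbols fairly.

c) At any other entrance $z_t=uw$, put
$$\sigma=\sigma_t,\qquad y=(u_{s+2},\dots,u_{L-s}),\qquad a=(u_{L-s+1},\dots,u_L).$$
The triple $(w,\sigma,y)$ labels an array. Draw $b$ with probability $W(a,b)/q$ from the matrix of that array, let $b'$ consist of $s$ fair tosses, and append
$$v=(b,\ \sigma y,\ b',\ \sigma w_1).$$

A passage of type c) is called *steered*. During it $\sigma_{t+i}=\sigma$, except possibly at the $2s$ times when $b$ and $b'$ are written.

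*The lanes.* The data $(w,\sigma,y,a,b)$ determine the states of a steered passage in layers $s+1,\dots,L-s-2$. These states form the lane in row $a$ and column $b$ of the array.

Each such state determines the data in turn. It displays $w$, $a$, and $b$, the product of its end symbols is $\sigma$, and it contains each symbol of $y$ either as it is or multiplied by $\sigma$. The lanes are thus disjoint. There are $2^L$ of them for each $w$, and they cover a fraction at least $1-(2s+3)/L$ of the states.

If $w$ has a period at most $\Delta+L$, we use $W\equiv1$ for its arrays and omit their lanes. The number of states lost is bounded independently of $k$, so it is negligible for large $d_0$. Passages through any remaining $w$ begin more than $\Delta+L$ steps apart.

Let $z=z_r$ be a lane state reached in a steered passage. The symbol $x_{r+d-k+1}$ is determined by $z$. It is a coordinate of $z$ if $d<k$, and the next symbol of $\sigma y$ if $d=k$. Call it $\chi(z)$. Then
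$$\chi(z)\,x_{r+d}=\sigma_{r+d}.\tag{10}$$

*Uniformity.* We claim that every noninterior state has probability $2^{-k}$ at every time $t\ge k$, whatever the weights. We argue by induction on $t$.

If the state is not an exit, its two predecessors are in no layer and have opposite values of $\sigma$. Under a), their probabilities of leading to it sum to 1.

If the state is an exit $wv$, it suffices to check that the probabilities of appending $v$ sum to 1 over the entrances $uw$. This is clear for b). For c), the word $v$ determines $\sigma$, $y$, and $b$, and hence $u_1$. The symbols $u_2,\dots,u_{s+1}$ and $a$ are free. The sum is
$$q\sum_aW(a,b)/q^2=1.$$
An exit reached before time $k+L$ is produced entirely by fair tosses, and also has probability $2^{-k}$. This proves the claim.

*Fairness.* Let $\mathcal F_t$ denote the history $x_1,\dots,x_t$. For $r\ge k+L$, let $\sigma_r^*$ be the value of $\sigma$ at the last noninterior time up to $r$. That time exceeds $r-L$. We claim that, wherever these variables are defined,
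$$E[\sigma_r\mid\mathcal F_{r-\Delta}]=E[\sigma_r^*\mid\mathcal F_{r-\Delta}]=0.\tag{11}$$

Whether a state is in a layer, and the number of that layer, depend only on its oldest $L+H$ symbols. So $\mathcal F_{r-\Delta}$ determines which rule is in force at every time up to $r$. Follow $\sigma_r$, or $\sigma_r^*$, backward through the copies made by a) and c). We arrive at a time $j\ge k$ at which the symbol is a fair toss or a coordinate of some $b$, and $j$ is determined by $\mathcal F_{r-\Delta}$. No copy crosses a tick, so $j>r-L-L^2$. By balance, $E[\sigma_j\mid\mathcal F_{j-L}]=0$, and (11) follows.

Since $x_r=\sigma_rx_{r-k+1}$ and $k\ge d>\Delta$, the segment is fair.

*The counts.* Let $Y_e$ be the sum of $\sigma^*_{t+d}$ over the steered passages through $e$ that begin at times $t\le T-L-d$. By (11), the term for a passage beginning at $t$ has mean zero given $\mathcal F_{t+d-\Delta}$. This history determines the lane of that passage. It also determines the outcomes of all plays in earlier passages through the same $w$. Hence the $Y_e$ of an array have mean zero and are uncorrelated, and $EY_e^2$ is the expected number of terms.

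Let $T'$ be the number of times $t\in[k,T-L-d]$ for which $(t,t+L]$ contains no tick. Each lane can be reached from $q$ entrances, each of probability $2^{-k}$, and is then chosen with probability $W(e)/q$. Therefore $EY_e^2=T'2^{-k}W(e)$, and $Z_e=Y_e\sqrt{2^k/T'}$ satisfies i).

Now let $z\in e$ lie in layer $i$. By (10), $\chi(z)D'_z-Y_e$ has one term $\sigma_{t+i+d}-\sigma^*_{t+d}$ for each passage counted in $Y_e$. It has one term $\pm x_{r+d}$ for each other counted visit $r$ to $z$. By the reasoning just given, these terms are orthogonal.

A term of the first kind vanishes unless $t+i+d$ is within $2L$ of a tick, or is a time at which some $b$ or $b'$ is written. There are $O(sT/L)$ such times, and different plays have different outcome times. Terms of the second kind arise only in unsteered passages or at the end of the segment, and number $O(T/L)$ in all. Thus, for large $T$,
$$\sum_e\sum_{z\in e}E\big(\chi(z)D'_z-Y_e\big)^2=O(sT/L),$$
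with an absolute implied constant.

Finally, $T'/T=1-O(1/L)$ for large $T$, and the weights average 1. Replacing $Y_e$ by $\sqrt{T/2^k}\,Z_e$ therefore makes a total mean square error $O(T/L^2)$. Since $\mu=1$, property ii) holds when $L$ is large enough. ∎

The pieces now combine to give the main result.

*Theorem 2:* For every $\varepsilon>0$ there is a $d_0$ with the following property. Suppose that
$$d_0\le d\le k,\qquad\text{or that}\qquad k\ge d_0\ \text{ and }\ d\ge d_0k.$$
Then for all sufficiently large $n$, depending on $k$, $d$, and $\varepsilon$,
$$\Big|\frac{V_n(k,d)}{\sqrt{2^k\,n\max\{1,d/k\}}}-\frac12\Big|\le\varepsilon .$$

*Proof:* The upper bound is (7) in the first case, and follows from (5) and (6) in the second. For the lower bound, assume $\varepsilon<1$ and apply Lemma 2 with $\varepsilon/4$ in place of $\varepsilon$. Its hypothesis is supplied by Lemma 4 in the first case and by Lemma 3 in the second. ∎

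## VIII. Remarks

In the first case of Theorem 2 the threshold $d_0$ does not depend on $k$. A fixed large lead, however small beside the memory, is enough to make the ties among the $2^k$ subsequences almost worthless to the statistician. No attempt has been made to keep $d_0$ small.

The predictor of Section IV uses $n$ only to choose $\eta$. If $n$ is unknown, one may instead run Blackwell's procedure on each pile. Its regret over $m$ plays is at most $3\sqrt m$ [1, eq. (8)], so the total is at most $3\sqrt{Mn}$ for all $n$ at once. The order in Theorem 1 is therefore attainable without knowledge of $n$. The constant $1/2$ has been shown to be attainable only when $n$ is known.

Theorem 2 does not determine the constant for bounded $d$, or for $d>k$ with $d/k$ or $k$ bounded. For bounded $d$ there is too little room for the lanes of Lemma 4. For bounded $d/k$ the plays that straddle two blocks in Lemma 3 are no longer negligible.
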